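# Matching PAC Bounds for Ridge Regression SPS Ellipsoids with Harmonic Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sign-Perturbed Sums (SPS) method builds confidence regions of exact level $1-q/m$ for linear models with independent, symmetric noises. Szentpéteri and Csáji recently extended its outer ellipsoid to ridge regression and gave a probably approximately correct (PAC) bound on its size. For $d$ parameters and failure probability $\delta$, the bound needs a sample size $n$ of order at least $d\ln(d/\delta)$. This paper determines what happens below that sample size for harmonic regressors, which satisfy their excitation assumptions with the best possible constants. The smallest valid PAC bound is $(d/n)e^{(c+o(1))L}$, where $L\asymp(d/n)\ln(d/\delta)$ and $c$ is explicit, for constant as well as exponentially small $\delta$. No regularization parameter lowers it, even one chosen from the data. Hence the sample size condition is necessary up to a constant, and the ellipsoids stop shrinking at $d\sim(\ln 2/\pi)\,n\ln\ln n/\ln n$. The rate of the SPS region itself is also found. When $d$ and the regularization parameter are proportional to $n$, the outer approximation raises its size at least to the power $q-o(1)$.

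## 1. Introduction

A model identified from noisy data is of limited use without a statement of its accuracy. For linear regression, the Sign-Perturbed Sums (SPS) method (Csáji et al., 2015) provides one under weak conditions: its regions have exact coverage whenever the noises are independent and symmetric. In applications, the region is often replaced by its ellipsoidal outer approximation (EOA). Regularized variants of the region were proposed by Csáji (2019).

The finite-sample size of these sets has been studied only recently. Carè (2022) gave a condition for their boundedness. Szentpéteri and Csáji (2025a,b) proved probably approximately correct (PAC) bounds of the same order for the least-squares region and its ellipsoid, given about $d^2\ln(d/\delta)$ samples. Szentpéteri and Csáji (2026) introduced the ridge regression (RR) ellipsoid and lowered the requirement to about $d\ln(d/\delta)$. For a scalar mean, Zinovev (2026) identified confidence levels at which no finite translation-equivariant interval exists. These works leave open whether the sample size condition matters for standard regressors, how large the sets are when it fails, and whether regularization then helps.

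We answer these questions for harmonic regression, where they lead to random sampling of trigonometric polynomials. Order $d\ln d$ random samples are known to give a well-conditioned problem (Bass and Gröchenig, 2005; Gröchenig et al., 2007). Tucci and Whiting (2014) studied square random Vandermonde matrices, while Barnett (2022) and Shah and Urschel (2026) obtained exponential rates for deterministic nodes. An optimal PAC bound requires the whole lower tail of the smallest eigenvalue, for vanishing as well as constant $d/n$.

The main contributions are:

1. Matching lower and upper PAC bounds, on the logarithmic scale, for the RR-SPS ellipsoid, jointly in $n$, $d$ and $\delta$. The lower bound holds for all regularization parameters at once.
2. The necessity of the condition $n\gtrsim d\ln(d/\delta)$, and the sharp threshold at which the ellipsoids stop shrinking.
3. Matching bounds for the RR-SPS region itself, which show that the outer approximation can lose a power of $n$.

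*Notations:* $[n]\doteq\{1,\dots,n\}$ is identified with $\mathbb Z_n$. We write $\|x\|_A^2\doteq x^{\mathrm T}Ax$, $\mathbf e(u)\doteq e^{2\pi\mathrm iu}$, $G_+\doteq\max\{G,0\}$ and $\mathrm{kl}(x,y)\doteq x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$. Integrals without limits are over $\mathbb R/\mathbb Z$. A *$\varrho$-random* set contains each index independently with probability $\varrho$. Limits are taken as $n\to\infty$, and $C$ is a constant, independent of $n$, that may change between lines.

## 2. Problem setting

The data are generated by
$$Y_t\doteq\varphi_t^{\mathrm T}\theta^*+W_t,\qquad t\in[n].$$
Let $\tilde\Phi$, $\tilde y$ and $\tilde w$ stack the regressors, outputs and noises. For $\lambda>0$, put
$$R\doteq\tilde\Phi^{\mathrm T}\tilde\Phi+\lambda I,\qquad \bar R\doteq R/n,\qquad \hat\theta\doteq R^{-1}\tilde\Phi^{\mathrm T}\tilde y .$$

### 2.1 Assumptions

**Assumption 1.** *The noises are independent, symmetric about zero and $\sigma$-subgaussian, with variances at least $\sigma_0^2>0$.*

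The variance condition is used only for the lower bounds.

**Assumption 2.** *The dimension $d$ is odd, $\sqrt n\le d\le n$, and the entries of $\varphi_t$ are*
$$1,\quad\sqrt2\cos(2\pi kt/n),\quad\sqrt2\sin(2\pi kt/n),\qquad 1\le k\le (d-1)/2 .$$

Then $\tilde\Phi^{\mathrm T}\tilde\Phi=nI$ and $\|\varphi_t\|^2=d$, so the condition number and the coherence both equal one. Any $d$ regressors span $\mathbb R^d$, since a nonzero trigonometric polynomial of degree $(d-1)/2$ has fewer than $d$ zeros in a period. Thus the excitation assumptions of Szentpéteri and Csáji (2026) hold with their $\kappa=\rho=1$. Their sample size condition becomes
$$n\ge2d\ln\big(4d(m-q)/\delta\big).\tag{1}$$

**Assumption 3.** $\|\theta^*\|\le\ell$.

The numbers $\sigma,\sigma_0,\ell$ and the integers $m>q\ge1$ are fixed. The quantities $d$, $\lambda$, $\theta^*$ and $\delta\in(0,1/2]$ may depend on $n$.

## 3. The ridge regression SPS sets

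### 3.1 The indicator region

We recall the construction of Szentpéteri and Csáji (2026). Let $\tilde D_0=I$, and let $\tilde D_1,\dots,\tilde D_{m-1}$ be diagonal matrices of i.i.d. uniform signs, independent of the noises. Define
$$S_i(\theta)\doteq\tfrac1n\bar R^{-1/2}\big(\tilde\Phi^{\mathrm T}\tilde D_i(\tilde y-\tilde\Phi\theta)-\lambda\theta\big).$$
The region $\mathcal C_n$ consists of those $\theta$ for which at least $q$ indices $i\ge1$ satisfy $\|S_i(\theta)\|>\|S_0(\theta)\|$, with ties broken at random. It covers $\theta^*$ with probability $1-q/m$. Its size is
$$r_{\mathcal C}\doteq\sup_{\theta\in\mathcal C_n}\|\theta-\hat\theta\|_{\bar R}^2 .$$

### 3.2 The outer ellipsoid

For $i\in[m-1]$, let
$$r_i\doteq\sup\big\{\|\theta-\hat\theta\|^2_{\bar R}:\|S_0(\theta)\|\le\|S_i(\theta)\|\big\}.$$
The algorithm computes $r_i$ from the dual semidefinite program, which has the same value (Csáji et al., 2015). If $r$ is the $q$th largest $r_i$, the ellipsoid is $\mathcal O_n\doteq\{\theta:\|\theta-\hat\theta\|_{\bar R}^2\le r\}$. Its size is $r\ge r_{\mathcal C}$.

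The best possible PAC bound for a size $X$ is the quantile
$$Q_\delta(X)\doteq\inf\{x:\mathbb P(X>x)\le\delta\}.$$

## 4. Exact PAC rates of RR-SPS

We first define the constant in the bounds. For $\varrho\in(0,1)$, let $k_\varrho\doteq-\ln(1-\varrho)$ and
$$\psi(z)\doteq\frac{\varrho}{\varrho+(1-\varrho)e^z},\qquad \Gamma(b)\doteq\frac2\pi\int_0^\infty\frac{\psi(bs)}{\cosh s}\,ds .$$
The function $\Gamma$ decreases continuously from $\varrho$ to $0$. Denote its inverse by $\beta_\varrho$. Further, let
$$F_\gamma(a,b)\doteq\frac2\pi\int_0^\infty\big(\gamma-\psi(bs)\big)\arctan\frac a{\cosh s}\,ds,\qquad V_{\gamma,\eta}(a)\doteq\inf_{b>0}\Big\{\frac\eta b+F_\gamma(a,b)\Big\},$$
and
$$c_\varrho(\gamma,\eta)\doteq\begin{cases}
\pi/k_\varrho,&\gamma=\eta=0,\\[1mm]
2/(\gamma\beta_\varrho(\gamma)),&\gamma>0,\ \eta=0,\\[1mm]
\frac2\eta\operatorname{arsinh}\tan\frac{\pi\eta}{2k_\varrho},&\gamma=0,\ \eta>0,\\[1mm]
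\frac2{\gamma\eta}\sup_{a>0}V_{\gamma,\eta}(a),&\gamma>0,\ \eta>0.
\end{cases}$$
Each result below specifies $\varrho$ and a sequence $\Lambda$, and assumes
$$L\doteq\frac{d\Lambda}n\to\infty,\qquad\frac dn\to\gamma<\varrho,\qquad\frac\Lambda n\to\eta<\mathrm{kl}(\gamma,\varrho).\tag{2}$$
We then write $c\doteq c_\varrho(\gamma,\eta)$.

**Theorem 1.** *Under Assumptions 1–3, suppose that (2) holds with $\varrho=1/2$ and $\Lambda=\ln n+q^{-1}\ln(1/\delta)$. Then*
$$Q_\delta\Big(\inf_{\lambda>0}r\Big)\ge\frac dn\,e^{(c-o(1))L}.$$
*Conversely, every deterministic $\lambda=O(d)$ gives*
$$Q_\delta(r)\le\frac dn\,e^{(c+o(1))L}.$$

The infimum covers every data-dependent tuning rule. The range $\lambda=O(d)$ includes fixed $\lambda$ and the choice $\sigma^2d/\ell^2$.

The restrictions on $\gamma$ and $\eta$ omit only boundary cases. If $\gamma>1/2$, or if $\eta>\mathrm{kl}(\gamma,1/2)$, then with probability above $\delta$ there are $q$ perturbations that flip fewer than $d$ signs. This forces $r=\infty$ (Section 4.1).

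**Theorem 2.** *Under Assumptions 1–3, suppose that (2) holds with $\varrho=1-2^{-q}$ and $\Lambda=\ln(n/\delta)$. If $\lambda=O(d)$ and $\ln(n/\lambda)=o(L)$, then*
$$Q_\delta(r_{\mathcal C})=\frac dn\,e^{(c+o(1))L}.$$

**Corollary 3.** *Let Assumptions 1–3 hold and $\lambda=O(d)$.*

*(i) $Q_\delta(r)=O(d/n)$ if and only if $d\ln(d/\delta)=O(n)$.*

*(ii) Fix $\delta$ and $\epsilon>0$, and let*
$$d_*\doteq\frac{\ln2}{\pi}\cdot\frac{n\ln\ln n}{\ln n}.$$
*Then $Q_\delta(r)\to0$ if $d\le(1-\epsilon)d_*$, and $Q_\delta(r)\to\infty$ if $d\ge(1+\epsilon)d_*$.*

*(iii) If $d/n\to\gamma\in(0,1/2)$, $\lambda\asymp n$ and $\ln(1/\delta)=o(n)$, then*
$$Q_\delta(r)=\big(n\delta^{-1/q}\big)^{2/\beta_{1/2}(\gamma)+o(1)},\qquad Q_\delta(r_{\mathcal C})=(n/\delta)^{2/\beta_{1-2^{-q}}(\gamma)+o(1)} .$$
*For fixed $\delta$, this gives $Q_\delta(r)\ge Q_\delta(r_{\mathcal C})^{q-o(1)}$.*

*The lower bounds on $r$ hold for arbitrary data-dependent $\lambda>0$.*

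By (i), only the constant in (1) can be improved if a bound of order $d/n$ is to be kept. By (iii), the ellipsoid grows polynomially at any fixed number of samples per parameter above two, although the error of $\hat\theta$ stays bounded. Enlarging $m$ and $q$ at a fixed confidence level lowers the exponent of $n$ for the region, but not for the ellipsoid.

**Proof of Theorems 1 and 2 and Corollary 3.** For $T\subseteq[n]$, define
$$B_T\doteq\frac1n\sum_{t\in T}\varphi_t\varphi_t^{\mathrm T},\qquad\mu(T)\doteq\lambda_{\min}(B_T)=\min_{f\ne0}\frac{\sum_{t\in T}f(t)^2}{\sum_{t\in[n]}f(t)^2},$$
where $f$ ranges over real trigonometric polynomials of period $n$ and degree at most $(d-1)/2$. Thus $\mu$ is nondecreasing in $T$, nonincreasing in $d$, and invariant under cyclic shifts.

Let $T_i$ be the set of indices flipped by $\tilde D_i$. Put $T_{\mathcal J}\doteq\bigcup_{i\in\mathcal J}T_i$ and $\tau\doteq\lambda/n$. We use three lemmas. The first two relate the sizes to $\mu$, with the convention $1/0=\infty$.

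**Lemma 4.** *(a) Given any signs with $|T_i|\le2n/3$, with conditional probability $1-o(1)$, uniformly in the signs,*
$$\inf_{\lambda>0}r_i\ge\frac{d}{Cn\,\mu(T_i)}.$$
*(b) If $\lambda=O(d)$, then with probability at least $1-\delta/2$, for all $i$,*
$$r_i\le\frac{C\,(d+\ln(1/\delta))}{n\min\{\mu(T_i),\mu(T_i^c)\}}.$$

**Lemma 5.** *Let $\lambda=O(d)$ and $\ln(1/\delta)=O(n)$, and fix $\gamma'>0$.*

*(a) Given any $T_{[q]}$ with at least $\gamma'n$ elements, $r_{\mathcal C}\ge\tau^6/(C\mu(T_{[q]}))$ with conditional probability $1-o(1)$, uniformly in $T_{[q]}$.*

*(b) With probability at least $1-\delta/2$, we have $r_{\mathcal C}\le C\tau^{-2}/\min_{|\mathcal J|=q}\mu(T_{\mathcal J})$.*

These are proved in Sections 4.1 and 4.2. The third lemma, proved in Sections 4.3–4.6, gives the lower tail of $\mu$.

**Lemma 6.** *Let $T$ be $\varrho$-random. Let $\delta_0\in(0,1)$ depend on $n$, and suppose that (2) holds with $\Lambda=\ln(n/\delta_0)$. For every $\epsilon>0$:*

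*(a) $\mathbb P\big(\mu(T)<e^{-(c-\epsilon)L}\big)\ge1-e^{-\omega_n\delta_0}$ for some $\omega_n\to\infty$;*

*(b) $\mathbb P\big(\mu(T)<e^{-(c+\epsilon)L}\big)=o(\delta_0)$.*

For Theorem 1, take $\delta_0=\delta^{1/q}\le2^{-1/q}$. Since $(1-e^{-\omega_nx})/x$ decreases in $x$, the event in Lemma 6(a) has probability at least $(2^{1/q}-o(1))\delta_0$ for each $T_i$. This event and $\{|T_i|\le2n/3\}$ are both decreasing in $T_i$, so they are positively correlated (Harris, 1960). Both therefore hold for all $i\in[q]$ with probability at least $(2-o(1))\delta$. Lemma 4(a) gives the lower bound.

By Lemma 6(b) and independence, the probability that $q$ indices satisfy $\min\{\mu(T_i),\mu(T_i^c)\}<e^{-(c+\epsilon)L}$ is $o(\delta_0^q)=o(\delta)$. Also, $\ln(1/\delta)\le qLn/d\le qLd$. Lemma 4(b) gives the upper bound.

For Theorem 2, take $\delta_0=\delta$. Each $T_{\mathcal J}$ with $|\mathcal J|=q$ is $\varrho$-random, and both $\tau$ and $d/n$ are $e^{o(L)}$. Lemmas 5(b) and 6(b) give the upper bound. For the lower bound, choose $\gamma'\in(\gamma,\varrho)$ with $\mathrm{kl}(\gamma',\varrho)>\eta$. Chernoff's bound gives $\mathbb P(|T_{[q]}|<\gamma'n)=o(\delta)$. Hence the conclusions of Lemmas 5(a) and 6(a) hold together with probability at least $(2-o(1))\delta$.

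For (i), take $\Lambda$ as in Theorem 1, so that $L\asymp d\ln(d/\delta)/n$. If $L=O(1)$, repeat the upper bound argument, using Lemma 6(b) with $\Lambda'=nL'/d\ge\Lambda$, where $L'\to\infty$ and $L'=o(d)$. This gives $Q_\delta(r)\le(d/n)e^{O(L')}$. As $L'$ may diverge arbitrarily slowly, $Q_\delta(r)=O(d/n)$.

If $L\to\infty$ along a subsequence, use Lemma 6(a) with $\Lambda'=\min\{\Lambda,n^{3/4}\}$ and the largest odd $d'\le\min\{d,n/\sqrt{\ln n}\}$. These satisfy (2) with $\gamma=\eta=0$. Monotonicity in $d$ and Lemma 4(a) give $nQ_\delta(r)/d\to\infty$ along that subsequence.

For (ii), the dimensions $d\sim(1\pm\epsilon)d_*$ give $e^{cL}=(\ln n)^{1\pm\epsilon+o(1)}$ and $d/n=(\ln n)^{-1+o(1)}$. Lemma 4 and the monotonicity of $\mu$ cover the other dimensions.

The formulas in (iii) are the case $\eta=0$ of the theorems. Taking $\delta=e^{-\sqrt n}$ in them and using $r_{\mathcal C}\le r$ shows that $\beta_{1-2^{-q}}\ge q\beta_{1/2}$, which gives the last claim. ∎

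### 4.1 Proof of Lemma 4

We use two facts about the noise. For an orthogonal projection $\Pi$ of rank $k$ and an independent standard normal vector $\zeta$,
$$\mathbb Ee^{\|\Pi\tilde w\|^2/(4\sigma^2)}=\mathbb Ee^{\zeta^{\mathrm T}\Pi\tilde w/(\sqrt2\sigma)}\le\mathbb Ee^{\|\Pi\zeta\|^2/4}=2^{k/2}.\tag{3}$$
For a fixed matrix $X$ with $\|X\|_2\le1$ and a fixed vector $v$,
$$\mathbb P\big(\|X\tilde w-v\|<\tfrac12\sigma_0\|X\|_F\big)\le2\exp(-\|X\|_F^2/C).\tag{4}$$
This is Corollary 2.4 of Rudelson and Vershynin (2013), applied to the standardized noises.

Fix $i$ and write
$$U=\tilde\Phi/\sqrt n,\quad P=(I-\tilde D_i)/2,\quad B=U^{\mathrm T}PU=B_{T_i},\quad A=(1+\tau)I-B .$$
With $x=\sqrt n\,\theta$ and $x^*=\sqrt n\,\theta^*$, let
$$u_-=U^{\mathrm T}P\tilde y-Bx,\qquad u_+=U^{\mathrm T}(I-P)\tilde y-Ax .$$
Up to a common factor, $S_0=u_++u_-$ and $S_i=u_+-u_-$. Hence
$$\|S_0\|\le\|S_i\|\iff u_+^{\mathrm T}u_-\le0.\tag{5}$$
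If $Bv=0$, then $PUv=0$ and $v\perp u_-$, so $u_+^{\mathrm T}u_-$ is constant in the direction $v$. Since $\hat\theta$ satisfies (5), a singular $B$ gives $r_i=\infty$.

Otherwise, put $x_-=B^{-1}U^{\mathrm T}P\tilde y$ and $x_+=A^{-1}U^{\mathrm T}(I-P)\tilde y$. Then (5) reads $(x-x_+)^{\mathrm T}AB(x-x_-)\le0$. This ellipsoid contains $\sqrt n\,\hat\theta$, and its squared diameter is $\|x_+-x_-\|^2_{AB}/\lambda_{\min}(AB)$. As $\bar R=(1+\tau)I$,
$$\frac14\,\frac{\|x_+-x_-\|^2_{AB}}{\lambda_{\min}(AB)}\le\frac{nr_i}{1+\tau}\le\frac{\|x_+-x_-\|^2_{AB}}{\lambda_{\min}(AB)}.\tag{6}$$
Moreover,
$$(1+\tau)B(I-B)\preceq AB\preceq(1+\tau)B.\tag{7}$$

*Part (a).* Let $E=(B(I-B))^{1/2}$, $Z=E(x_--x^*)$ and $\chi(\tau)=E(x_+-x^*)$. By (6) and (7),
$$nr_i\ge\frac{\|Z-\chi(\tau)\|^2}{4\mu(T_i)}.$$
Given the signs, $Z$ depends only on the noises in $T_i$ and not on $\tau$. The curve $\chi$ depends only on the other noises, on which we also condition. We have $Z=X\tilde w$ with $XX^{\mathrm T}=I-B$, so $\|X\|_2\le1$ and $\|X\|_F^2=d(1-|T_i|/n)\ge d/3$.

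In an eigenbasis of $B$, every coordinate of $\chi$ is monotone in $\tau$. The part of the curve in $[-2d,2d]^d$ therefore has length at most $4d^2$, and $4d^2+1$ unit balls cover it. Apply (4) to their centers, and note that $\mathbb P(\|Z\|>d)\le\sigma^2/d$. With probability $1-o(1)$, the whole curve is at distance at least $\sigma_0\sqrt d/4$ from $Z$. This proves (a).

*Part (b).* We may assume $0\prec B\prec I$. By (7),
$$\lambda_{\min}(AB)\ge\tfrac12(1+\tau)\min\{\mu(T_i),\mu(T_i^c)\}.$$
Let $\Pi_-$ and $\Pi_+$ project onto the ranges of $PU$ and $(I-P)U$. We have
$$x_--x^*=B^{-1}U^{\mathrm T}P\tilde w,\qquad x_+-x^*=A^{-1}\big(U^{\mathrm T}(I-P)\tilde w-\tau x^*\big).$$
Using (7), $AB\preceq A$, $A\succeq I-B$ and $A\succeq\tau I$, we obtain
$$\|x_+-x_-\|_{AB}\le\sqrt{1+\tau}\,\|\Pi_-\tilde w\|+\|\Pi_+\tilde w\|+\sqrt\lambda\,\ell .$$
Now (3), Markov's inequality, a union bound over $i$ and (6) prove (b). ∎

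### 4.2 Proof of Lemma 5

Keep the above notation. Let $\hat\varepsilon=(I-UU^{\mathrm T}/(1+\tau))\tilde y$ be the residual, $g=U^{\mathrm T}P\hat\varepsilon$ and $z=\sqrt n(\theta-\hat\theta)$. Then $u_-=g-Bz$ and $u_+=-g-Az$, so (5) becomes
$$\|z\|_{AB}^2-g^{\mathrm T}(A-B)z\le\|g\|^2.\tag{8}$$
We have $\|g\|\le\|\hat\varepsilon\|$ and $\tau B\preceq AB\preceq(1+\tau)B$. Since $A-B$ commutes with $B$ and has norm at most $1+\tau$,
$$|g^{\mathrm T}(A-B)z|\le(1+\tau)\|\hat\varepsilon\|\,\|z\|_B .$$
As $\tau$ is bounded, (8) implies $\|z\|_B\le C\|\hat\varepsilon\|/\tau$. Conversely, for $g\neq0$, (8) holds strictly if
$$\|z\|_B\le\frac{\|g\|^2}{3(1+\tau)\|\hat\varepsilon\|}.\tag{9}$$
By (3) and Assumption 3, $\|\hat\varepsilon\|^2\le\|\tilde y\|^2\le Cn$ with probability at least $1-\min\{\delta/2,e^{-n}\}$.

A point of $\mathcal C_n$ satisfies (8) for a set $\mathcal J$ of $q$ indices. Therefore
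$$\mu(T_{\mathcal J})\|z\|^2\le\sum_{i\in\mathcal J}\|z\|_{B_{T_i}}^2\le Cn/\tau^2,$$
which proves (b).

For (a), fix $i\in[q]$. Given $T_{[q]}$, its elements belong to $T_i$ independently with probability at least $1/2$. Thus $\operatorname{tr}B=d|T_i|/n\ge\gamma'd/3$ with probability $1-o(1)$. The matrix
$$E'=\Big(I-\frac{1+2\tau}{(1+\tau)^2}B\Big)^{-1/2}$$
has norm at most $(1+\tau)/\tau$. Given the signs, $E'g=X\tilde w-v$ with $v$ fixed and $XX^{\mathrm T}=B$. By (4), $\|g\|^2\ge\tau^2d/C$ with probability $1-o(1)$.

Take $z$ along an eigenvector of $B_{T_{[q]}}$ for its smallest eigenvalue. Then $\|z\|_{B_{T_i}}^2\le\mu(T_{[q]})\|z\|^2$ for every $i\in[q]$. So (9) holds for all these indices when $\mu(T_{[q]})\|z\|^2\le\tau^4d^2/(Cn)$. Such a point lies in $\mathcal C_n$, so $r_{\mathcal C}\ge\|z\|^2/n$. Since $d/n\ge\tau/C$, (a) follows. ∎

### 4.3 Proof of Lemma 6(a)

A *profile* is a measurable function $h:\mathbb R/\mathbb Z\to[0,1]$, and its cost is $\mathcal I(h)\doteq\int\mathrm{kl}(h,\varrho)$. For $a,b>0$, define
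$$G_a(u)\doteq\operatorname{arcosh}\max\{1,a|\cot\pi u|\},\qquad J_b(s)\doteq\ln(1-\varrho+\varrho e^{-bs}).$$
For $s\ge0$, the set $\{G_a>s\}$ has measure $\frac2\pi\arctan(a/\cosh s)$. Integrating in $s$ and differentiating in $a$ shows that $\int G_a=\operatorname{arsinh}a$. Since $J_b'(s)=-b\psi(bs)$, we also get
$$F_\gamma(a,b)=\gamma\operatorname{arsinh}a+\frac1b\int J_b(G_a),\qquad\lim_{a\to0}\frac{F_\gamma(a,b)}a=\gamma-\Gamma(b).\tag{10}$$
Finally, the Gibbs inequality states that
$$-bhs\le\mathrm{kl}(h,\varrho)+J_b(s),\quad\text{with equality at }h=\psi(bs).\tag{11}$$

It suffices to find an event that implies $\mu(T)<e^{-(c-\epsilon)L}$, depends on $O(\Lambda)$ consecutive indices, and has probability at least $e^{-(1-\epsilon')\Lambda}$ for some fixed $\epsilon'>0$. Indeed, as in the argument of Erdős and Rényi (1970), such an event has at least $n/(C\Lambda)$ independent cyclic shifts. This gives the claim with $\omega_n=e^{\epsilon'\Lambda}/(C\Lambda)$.

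*The case $\gamma=0$.* Take the event that $T$ misses a given run of $k=\lfloor(1-\epsilon')\Lambda/k_\varrho\rfloor$ indices, with midpoint $t_0$. Let $j'=\lfloor\epsilon'd/2\rfloor$ and $j=(d-1)/2-j'$. Following Dolph (1946), consider
$$f(t)=\mathsf T_{2j}\Big(\frac{\cos(\pi(t-t_0)/n)}{\cos(\pi k/(2n))}\Big)\,\mathsf D(t-t_0).$$
Here $\mathsf T_{2j}$ is the Chebyshev polynomial, and $\mathsf D$ is the Dirichlet kernel of period $n$ and degree $j'$, normalized by $\mathsf D(0)=1$.

On $T$ we have $|f|\le|\mathsf D(\cdot-t_0)|$, so $\sum_Tf^2\le n/(2j'+1)$. By Cauchy–Schwarz, $\sum_{[n]}f^2\ge nf(t_0)^2/d$. Since $f(t_0)=\cosh(2j\operatorname{arsinh}\tan\frac{\pi k}{2n})$,
$$\ln\frac1{\mu(T)}\ge2(1-\epsilon')\,d\operatorname{arsinh}\tan\frac{\pi k}{2n}-O(1).$$
For small $\epsilon'$, this exceeds $(c-\epsilon)L$, whether $\eta=0$ or $\eta>0$.

*The case $\gamma>0$.* We first prove a deterministic inequality by Jensen's formula in a slit plane, a classical device (Koosis, 1988). Suppose that $0\notin T$ and $\mu(T)>0$. Set $v_0=1$, set $v_t=-\varphi_t^{\mathrm T}B_T^{-1}\varphi_0/n$ for $t\in T$, and set $v_t=0$ otherwise. Then $\sum_tv_t\varphi_t=0$ and $\|v\|^2\le2/\mu(T)$.

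The discrete Fourier transform of $v$ vanishes at $d$ consecutive frequencies. Hence $|v_t|=|p(\mathbf e(t/n))|$ for a polynomial $p$ of degree less than $n-d$. By Cauchy–Schwarz and Parseval's identity, $|p|\le\|v\|$ on the unit circle. Consider the rational function
$$\zeta\mapsto p\Big(\frac{1+\mathrm is}{1-\mathrm is}\Big),\qquad s=\frac{2a\zeta}{1+\zeta^2}.$$
Its modulus is $1$ at $\zeta=0$ and at most $\|v\|$ on $|\zeta|=1$. Its only possible pole in the disc has modulus $e^{-\operatorname{arsinh}a}$ and order less than $n-d$. Each $t\notin T\cup\{0\}$ with $G_a(t/n)>0$ gives a distinct zero, at $s=\tan(\pi t/n)$, of modulus $e^{-G_a(t/n)}$. Jensen's formula yields
$$\ln\|v\|\ge\sum_{t\notin T\cup\{0\}}G_a(t/n)-(n-d)\operatorname{arsinh}a .$$
The function $G_a$ is even, nonincreasing on $(0,1/2]$, and at most $\max\{0,\ln(a/u)\}$ there. Comparing the sum over all $t\ne0$ with the integral gives, for $na\ge1$,
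$$\frac12\ln\frac2{\mu(T)}\ge d\operatorname{arsinh}a-\sum_{t\in T}G_a(t/n)-2-2\ln(na).\tag{12}$$
This is also true when $\mu(T)=0$.

Now fix $b$, let $a=O(1)$ with $na\to\infty$, and put $h=\psi(bG_a)$, with $h(0)=0$. Change the measure so that $t\in T$ with probability $h(t/n)$. This affects $O(na)$ consecutive indices.

Under the new measure, the log-likelihood ratio and $\sum_TG_a(t/n)$ have means $n\mathcal I(h)+O(1)$ and $n\int hG_a+O(1)$, because both integrands have uniformly bounded variation. Their variances are $O(na)$. By Chebyshev's inequality, both are within $O(\sqrt{na})$ of their means with new probability at least $1/2$.

This event, which includes $0\notin T$, has original probability at least $e^{-n\mathcal I(h)-o(na)}$. On it, (10)–(12) give
$$\ln\frac1{\mu(T)}\ge2n\int(\gamma-h)G_a-o(na)=2n\Big(\frac{\mathcal I(h)}b+F_\gamma(a,b)\Big)-o(na).\tag{13}$$

If $\eta>0$, fix $a$ that nearly maximizes $V_{\gamma,\eta}$. The bracket in (13) is at least $V_{\gamma,\eta}(a)-(\eta-\mathcal I(h))/b$. The cost $\mathcal I(h)$ increases continuously from zero with $b$. So we can fix $b$ such that $(\eta-\mathcal I(h))/b$ is positive and as small as we wish. This gives the required event.

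If $\eta=0$, take $b=\beta_\varrho(\gamma)$. By the distribution of $G_a$, the ratio $\mathcal I(h)/a$ has a finite positive limit as $a\to0$. Choose $a$ with $n\mathcal I(h)=(1-2\epsilon')\Lambda$, so that $na\asymp\Lambda$ and $a\to0$. By (10), $F_\gamma(a,b)=o(a)$. The right side of (13) is then $(1-2\epsilon'-o(1))cL$, as required. ∎

### 4.4 Proof of Lemma 6(b)

We must show that no other configuration is more damaging at the same cost. A *test function* is $G(u)=\operatorname{Re}\Omega(\mathbf e(u))$, where $\Omega$ is a polynomial with $|\operatorname{Im}\Omega|\le\pi/2$ on the closed unit disc. Define
$$\Delta(\gamma',\eta')\doteq\sup\Big\{\int(\gamma'G-hG_+):G\text{ is a test function},\ \mathcal I(h)\le\eta'\Big\}.$$

**Lemma 7.** *For $\gamma,\eta$ as in (2),*
$$\limsup_{\gamma'\downarrow\gamma}\ \limsup_{\eta'\downarrow\eta}\ \frac{2\Delta(\gamma',\eta')}{\gamma'\eta'}\le c .$$

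**Lemma 8.** *Fix $\gamma'\in(0,\varrho)$ and $\eta'>0$ with $\Delta=\Delta(\gamma',\eta')<\infty$. Let $N,D\to\infty$ with $D\le\gamma'N$, and let $T\subseteq\mathbb Z_N$ be $\varrho$-random. With probability at least $1-e^{-(\eta'-o(1))N}$, every complex polynomial $p$ of degree less than $D$ satisfies*
$$\max_{|z|=1}|p(z)|^2\le e^{(2\Delta/\gamma'+o(1))D}\,\frac1N\sum_{t\in T}|p(\mathbf e(t/N))|^2 .$$

By Lemma 7, we can fix $\gamma'\in(\gamma,\varrho)$ such that $2\Delta/\gamma'\le(c+\epsilon/2)\eta'$ for all $\eta'>\eta$ close to $\eta$. If $\eta>0$, then $L\sim\eta d$ and $\delta_0\ge e^{-(\eta+o(1))n}$. Lemma 8 with $N=n$ and $D=d$ proves the claim.

If $\eta=0$, we localize. Fix $\alpha\in(0,1)$ with $(1+\alpha)\gamma<\gamma'$ and $(1+\alpha)^2(c+\epsilon/2)<c+\epsilon$. For a small fixed $\eta'>0$, put
$$N=\Big\lceil\frac{(1+\alpha)\Lambda}{\eta'}\Big\rceil,\qquad D=\Big\lfloor\frac{(1+\alpha)dN}n\Big\rfloor+1,\qquad M=\Big\lfloor\frac{\alpha dN}{2n}\Big\rfloor .$$
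Then $N=o(n)$, $D\to\infty$, and eventually $D\le\gamma'N$.

Let $k(s)=(\sin y/y)^M$, where $y=\pi\alpha d\,s/(nM)$. Its spectrum lies in $[-\alpha d/(2n),\alpha d/(2n)]$. For $f$ as in the definition of $\mu$ and $t\in[n]$, the function
$$f_t(s)=\sum_{j\in\mathbb Z}f(t+s+jN)\,k(s+jN)$$
is therefore $N$-periodic, with at most $D$ consecutive frequencies.

Apply Lemma 8 to each of the $n$ windows $t+(-N/2,N/2]$. Outside an event of probability $ne^{-(1+\alpha-o(1))\Lambda}=o(\delta_0)$, we have for all $f$ and $t$
$$|f_t(0)|^2\le\frac{\Theta^2}N\sum_{\substack{-N/2<s\le N/2\\t+s\in T}}|f_t(s)|^2,\qquad\Theta^2=e^{((1+\alpha)^2(c+\epsilon/2)+o(1))L}.\tag{14}$$
Now $k(0)=1$ and $|k|\le1$. For $|s|\le N/2$ and $j\ne0$, we have $|k(s+jN)|\le(\pi|j|)^{-M}$, and these bounds sum to at most $4\pi^{-M}$.

Write $\|f\|^2=\sum_{[n]}f^2$ and $\|f\|_T^2=\sum_Tf^2$. Summing (14) over $t$ and using Minkowski's inequality gives
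$$(1-4\pi^{-M})\|f\|\le\Theta\big(\|f\|_T+4\pi^{-M}\|f\|\big).$$
Eventually $M\ge\alpha L/(2\eta')$, so a sufficiently small $\eta'$ ensures $\Theta\pi^{-M}\to0$. Hence $\mu(T)\ge1/(4\Theta^2)\ge e^{-(c+\epsilon)L}$ for large $n$. ∎

### 4.5 Proof of Lemma 7

The main step is that $G_a$ is extremal: every test function with mean $x=\operatorname{arsinh}a>0$ satisfies
$$\int J_b(G_+)\le\int J_b(G_a).\tag{15}$$
We use a superharmonic majorant, in the spirit of the conjugate function inequalities of Davis (1974) and Essén (1984).

Let $H$ be the bounded harmonic function on the half-strip $\{\operatorname{Re}w>0,\ |\operatorname{Im}w|<\pi/2\}$ with boundary values $J_b(\operatorname{Re}w)$. The map $\sinh$ takes the half-strip conformally onto the right half-plane. There, harmonic measure from $a$ is the law of $\mathrm ia\cot\pi u$ for uniform $u$. Thus $H(x)=\int J_b(G_a)$. Since $J_b$ is bounded, convex and nonpositive on $[0,\infty)$, the maximum principle gives
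$$J_b(\operatorname{Re}w)\le H(w)\le0.\tag{16}$$
Extend $H$ by zero to the left half of the strip. The extension is superharmonic, because it is harmonic off the imaginary axis and attains its maximum on that axis. Consequently,
$$\int J_b(G_+)\le\int H(\Omega(\mathbf e(u)))\,du\le H(\Omega(0))=H(x+\mathrm iy)$$
for some $|y|\le\pi/2$.

To finish the proof of (15), we show $H(x+\mathrm iy)\le H(x)$. By symmetry, assume $y>0$. The function $H(s+\mathrm iv)-H(s+\mathrm i(y-v))$ is bounded and harmonic for $s>0$ and $y/2<v<\pi/2$. It vanishes at $s=0$ and at $v=y/2$. By (16), it is nonpositive at $v=\pi/2$. It is therefore nonpositive everywhere, and $(s,v)=(x,y)$ gives the claim.

By (10), (11) and (15), whenever $\mathcal I(h)\le\eta'$,
$$\int(\gamma'G-hG_+)\le V_{\gamma',\eta'}(a).$$
The left side is positively homogeneous in $G$, and nonpositive when $\int G\le0$. Scaling a test function down gives a test function. Hence
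$$V_{\gamma',\eta'}(a_0)\le0\ \Longrightarrow\ \Delta(\gamma',\eta')\le\max\Big\{0,\sup_{a\le a_0}V_{\gamma',\eta'}(a)\Big\}.\tag{17}$$

*The case $\eta=0$.* Fix $\gamma'\in(\gamma,\varrho)$ and $0<b<\beta_\varrho(\gamma')$. By (10), $F_{\gamma'}(a,b)<0$ on some interval $(0,a_0]$. For small $\eta'$, (17) gives $\Delta\le\eta'/b$. The inner upper limit is thus at most $2/(\gamma'\beta_\varrho(\gamma'))$. This tends to $c$ as $\gamma'\downarrow\gamma$. For $\gamma=0$, we use here that $b\Gamma(b)\to\frac2\pi\int_0^\infty\psi=2k_\varrho/\pi$ as $b\to\infty$.

*The case $\gamma=0<\eta$.* Take any $a_0>\tan(\pi\eta/(2k_\varrho))$. The set $\{G_{a_0}>0\}$ has measure greater than $\eta/k_\varrho$, so $\eta+\int J_b(G_{a_0})<0$ for large $b$. Thus (17) applies near $(0,\eta)$. Letting $b\to\infty$ shows $V_{\gamma',\eta'}(a)\le\gamma'\operatorname{arsinh}a$, so $\Delta\le\gamma'\operatorname{arsinh}a_0$. Now let $a_0$ decrease to its lower limit.

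*The case $\gamma,\eta>0$.* Let $\psi(z)=\gamma$ and $b=z/\operatorname{arsinh}a$. As $a\to\infty$, we have $bG_a\to z$ almost everywhere. By (10) and (11), $bF_\gamma(a,b)\to-\mathrm{kl}(\gamma,\varrho)<-\eta$. So (17) applies near $(\gamma,\eta)$ with a fixed large $a_0$.

Replace $b$ by $b\eta'/\eta$ in the infimum defining $V_{\gamma',\eta'}$. Since $J_b(s)$ decreases in $b$ and $J_b(s)\ge-bs$, for $a\le a_0$ we get
$$V_{\gamma',\eta'}(a)\le V_{\gamma,\eta}(a)+(\gamma'-\gamma+1-\eta/\eta')\operatorname{arsinh}a_0 .$$
Also, $V_{\gamma,\eta}(a)=\gamma\operatorname{arsinh}a>0$ for small $a$, so $c>0$. The claim follows from (17). ∎

### 4.6 Proof of Lemma 8

We select interpolation nodes in $T$ from a density whose logarithmic potential has small oscillation. Potentials with an upper constraint on the density go back to Rakhmanov (1996). Shah and Urschel (2026) use potentials to estimate the conditioning of deterministic Vandermonde matrices.

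*Step 1: the profile.* Split $\mathbb Z_N$ into blocks of between $\sqrt N$ and $3\sqrt N$ consecutive indices. Let $\chi$ be the indicator of $\bigcup_{t\in T}[t/N,(t+1)/N)$, and let $h$ be its average on each block. There are $e^{o(N)}$ possible profiles $h$, each of probability at most $e^{-N\mathcal I(h)}$. With the stated probability, therefore, $\mathcal I(h)\le\eta'$. We assume this from now on.

Large constant test functions and $\Delta<\infty$ imply $\int\chi=\int h\ge\gamma'$. Hence
$$\mathcal N\doteq\Big\{\nu\in L^2:0\le\nu\le\chi,\ \int\nu=\gamma'\Big\}$$
is nonempty, convex and weakly compact.

*Step 2: the density.* Let $K(u)=\ln|1-\mathbf e(u)|$. For $\nu\in\mathcal N$, the potential $K*\nu$ is continuous. Using Fejér kernels,
$$\max K*\nu-\min K*\nu=\sup_g\Big(-\int\nu\,(K*g)\Big),$$
where $g$ ranges over differences of two nonnegative trigonometric polynomials of mean one.

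For such $g$, we have $K*g=\operatorname{Re}\Omega(\mathbf e(u))$ with $\Omega(z)=-\sum_{k\ge1}\hat g_kz^k/k$. The derivative of $\operatorname{Im}\Omega(\mathbf e(u))$ is $-\pi g(u)$. The integral of $g$ over any arc lies in $[-1,1]$, so $\operatorname{Im}\Omega$ oscillates by at most $\pi$. After adding an imaginary constant to $\Omega$, we see that $G=K*g-y$ is a test function for every real $y$.

For $k\ne0$, we have $|\hat G_k|\le1/|k|$. Parseval's identity gives $\|G(\cdot+s)-G\|_{L^2}^2=O(|s|)$, uniformly in $g$ and $y$. Thus $G_+$ is within $O(N^{-1/4})$ of its block average in $L^1$. Since $\chi-h$ is bounded and has zero block averages,
$$\int(\chi-h)G_+=O(N^{-1/4}).$$

Choose the level $y$ and $\nu\in\mathcal N$ so that $\nu=\chi$ on $\{G>0\}$ and $\nu=0$ on $\{G<0\}$. As $\int G=-y$,
$$-\int\nu\,(K*g)=\int(\gamma'G-\chi G_+)\le\Delta+O(N^{-1/4}).$$
For a separately continuous bilinear function on two convex sets, one of them compact, the minimum and the supremum may be interchanged (Sion, 1958). So a single $\nu\in\mathcal N$ satisfies
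$$\max K*\nu-\min K*\nu\le\Delta+O(N^{-1/4}).\tag{18}$$

*Step 3: the nodes.* Let $\xi$ be uniform on $(0,1)$. For $0\le j<D$, choose $u_j$ with $\int_0^{u_j}\nu=\gamma'(j+\xi)/D$, and put $v_j=\lfloor Nu_j\rfloor/N$. Since $\nu\le1$, the cyclic gaps between the $u_j$ are at least $\gamma'/D\ge1/N$. This has three consequences:

- Almost surely $Nv_j\in T$, and each $t\in T$ is selected with probability at most $D/(\gamma'N)$.
- The cyclic gaps between the $v_j$ are at least $\gamma'/(2D)$. Hence $|\mathbf e(v_j)-\mathbf e(v_k)|\ge\vartheta\doteq2\gamma'/D$ for $j\ne k$.
- The count $\#\{j:v_j<u\}$ differs from $(D/\gamma')\int_0^u\nu$ by at most $2$.

The truncated kernel $K_\vartheta=\max\{K,\ln\vartheta\}$ has total variation $2\ln(D/\gamma')$, and $\int(K_\vartheta-K)\le\vartheta/2$. Integration by parts gives, uniformly in $u$ and $\xi$,
$$\sum_kK_\vartheta(u-v_k)=\frac D{\gamma'}(K*\nu)(u)+O(\ln D).$$
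Let $l_j$ be the Lagrange polynomials of the nodes $\mathbf e(v_k)$. By the separation of the nodes and (18),
$$\ln|l_j(\mathbf e(u))|\le\sum_k\big(K_\vartheta(u-v_k)-K_\vartheta(v_j-v_k)\big)\le\Big(\frac\Delta{\gamma'}+o(1)\Big)D .$$
Lagrange's formula and Cauchy–Schwarz yield
$$\max_{|z|=1}|p(z)|^2\le D\,e^{(2\Delta/\gamma'+o(1))D}\sum_j|p(\mathbf e(v_j))|^2 .$$
Averaging over $\xi$ and absorbing the factor $D^2/\gamma'$ into the exponent completes the proof. ∎

## 5. Numerical values and examples

For $b=1$ and $b=2$, the substitution $y=e^{-s}$ makes $\Gamma(b)$ elementary. For instance, at fixed $\delta$, the ellipsoid has size $n^{1+o(1)}$ when $d/n\to\frac12-\frac1\pi$, and $n^{2+o(1)}$ when $d/n\to\frac12-\frac{\ln2}\pi$. Table 1 compares these ratios with those of the region. The entries are computed from the formulas and describe limits, not simulations.

**Table 1.** Limits of $d/n$ giving each growth rate, for fixed $\delta$ and $\lambda\asymp n$.

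| Confidence set | size $n^{1+o(1)}$ | size $n^{2+o(1)}$ | exponent diverges at |
|---|---|---|---|
| Ellipsoid, any $q$ | 0.182 | 0.279 | 0.500 |
| Region, $q=2$ | 0.345 | 0.503 | 0.750 |
| Region, $q=3$ | 0.488 | 0.671 | 0.875 |

Theorem 2 does not extend to $\lambda=0$. If $q(n-d)<d$, counting equations gives $v\ne0$ with $\tilde D_i\tilde\Phi v\in\operatorname{range}\tilde\Phi$ for all $i\in[q]$. For $\lambda=0$, along the line $\hat\theta+\mathbb Rv$ we have $\|S_i\|^2=\|S_0\|^2+\|S_i(\hat\theta)\|^2$. The least-squares region thus contains this line whenever these $S_i(\hat\theta)$ are nonzero. For $q/(q+1)<\gamma<1-2^{-q}$, regularization therefore turns an unbounded region into one of polynomial size, while the ellipsoid stays unbounded.

The growth is caused by drawing the signs independently. Fix $k\ge2$, and suppose that $k$ divides $n$ and $d\le n/k$. The $m=2^{k-1}$ sign sequences of period $k$ that start with $+1$ form a group. Using them as perturbations keeps the coverage exact, by the group argument of Hartigan (1969). Each residue class has $B_T=I/k$, so $\mu(T_i),\mu(T_i^c)\ge1/k$. The proof of Lemma 4(b) holds for any fixed signs, and gives $Q_\delta(r)=O((d+\ln(1/\delta))/n)$ for $\lambda=O(d)$.

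## 6. Conclusion

We determined the best PAC bounds, on the logarithmic scale, for the RR-SPS ellipsoid and region in harmonic regression. The sample size condition of Szentpéteri and Csáji (2026) is necessary up to a constant even for these perfectly conditioned regressors. Below it, no tuning of the regularization prevents the inflation of the ellipsoid, and the outer approximation can add a polynomial loss of its own.

The results are asymptotic and do not identify lower-order factors. They also leave open the rate of the region when $\ln(n/\lambda)$ is not $o(L)$.
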